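\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title[Nonsingular Fourier submatrices]{On the worst-case condition number of nonsingular Fourier submatrices of composite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Submatrices of the $N\times N$ Fourier matrix with contiguous columns have condition number at most $e^{O(N)}$. For an arbitrary nonsingular submatrix, an algebraic norm argument gives only $e^{O(N^2\log N)}$. We prove that the exponent $2$ in this bound is sharp: if the largest prime power $Q$ dividing $N$ is $N^{o(1)}$, then the worst nonsingular submatrix has condition number $\exp(N^{2-o(1)})$. More generally, we obtain the lower bound $\exp(N^{2-\eps}/Q)$ for every large $N$ with sufficiently many small prime-power factors, and hence for almost all $N$. For large powers of two we obtain $\exp(N^{5/4-\eps})$. The proofs construct a sparse linear system that multiplies many times by a single tiny sum of roots of unity, and embed this system in the Fourier matrix at little cost in size.
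\end{abstract}

\maketitle

\section{Introduction}

Let $\zeta_N=e^{2\pi i/N}$, and let
\[F=\big(\zeta_N^{xy}\big)_{y,x\in\Z_N}\in\C^{N\times N}\]
be the discrete Fourier transform matrix. Recovering a signal supported on a set $T$ from its Fourier coefficients on a set $S$ amounts to inverting the submatrix $F_{S,T}$, and the condition number $\kappa(F_{S,T})=\sigma_{\max}/\sigma_{\min}$ measures the accuracy lost in doing so. When $T$ is contiguous, $F_{S,T}$ is a Vandermonde matrix, and the worst case is known. Exponential lower bounds were proved by Moitra \cite{Moitra}, Pan \cite{Pan}, and Barnett \cite{Barnett}. Shah and Urschel \cite[Corollary 1.3]{SU} then showed that $\log\kappa(F_{S,T})\le 2GN/\pi+O(1)$ for every $S$, where $G$ is Catalan's constant, and that
\begin{equation}\label{eq:SU}
\log\kappa(F_{S,T})=\frac{2GN}{\pi}-\frac12\log N+O(1),\qquad \frac{2G}{\pi}=0.583\ldots,
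\end{equation}
when $S$ and $T$ are both contiguous of size $\lceil N/2\rceil$.

Arbitrary submatrices are set aside in \cite{SU}, in part because some of them are singular when $N$ is composite. Which ones are singular has been studied at length \cite{Tao,DVB,ACM,CLMP}, but much less is known about how close the others come to being singular. For sets with $|T|(N-|S|)<N$ there are the bounds of Ghobber and Jaming \cite{GJ}, who also point out that Tao's uncertainty principle \cite{Tao} comes with no estimate of its constant. Here we study
\[K(N)=\max\{\kappa(F_{S,T}) : |S|=|T|,\ \det F_{S,T}\ne0\}.\]
This quantity also governs rectangular and rank-deficient submatrices, since by interlacing every nonzero singular value of every submatrix of $F$ is at least $1/K(N)$. The estimate \eqref{eq:SU} and a standard norm argument (Lemma \ref{lem:upper}) give, for large $N$,
\begin{equation}\label{eq:known}
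\tfrac12N\le\log K(N)\le\tfrac12N^2\log N.
\end{equation}
We know of no published improvement to the order of either bound. One might expect the lower bound to be the accurate one. There are at most $4^N$ submatrices, so a chance near-singularity should not be smaller than $e^{-O(N)}$, while the upper bound uses nothing except that a nonzero algebraic integer has norm at least one. We show that it is the upper bound that has the correct exponent.

Call the prime powers in the factorization of $N$ its \emph{components}, and let $Q(N)$ be the largest of them. We prove the following theorem.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a $\delta>0$ such that, if $N$ is sufficiently large and at least $1/\delta$ of its components are at most $N^\delta$, then
\[\log K(N)\ge \frac{N^{2-\eps}}{Q(N)}.\]
\end{theorem}

When every component is small, this matches the upper bound in \eqref{eq:known}.

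\begin{corollary}\label{cor:sharp}
If $N\to\infty$ along a sequence with $Q(N)=N^{o(1)}$, then
\[K(N)=\exp\big(N^{2-o(1)}\big).\]
\end{corollary}

Factorials and products of the first $n$ primes are examples. The phenomenon is not confined to such special orders, because almost every integer satisfies the hypothesis of Theorem \ref{thm:main}. Let $\varrho$ denote Dickman's function, which is positive and equals $1-\log u$ for $1\le u\le2$.

\begin{corollary}\label{cor:density}
Fix $\eps>0$. The inequality $\log K(N)\ge N^{2-\eps}/Q(N)$ holds on a set of integers of density one. For each $u>1$, the integers with $\log K(N)\ge N^{2-1/u-\eps}$ have lower density at least $\varrho(u)$. In particular, those with $K(N)\ge\exp(N^{1.39})$ have lower density greater than $1/2$.
\end{corollary}

Theorem \ref{thm:main} relies on coprime factorizations of $N$, so it does not apply to powers of two, the most common orders in practice. A second construction gives a smaller exponent but needs no coprimality. Let $\Omega(N)$ be the number of prime factors of $N$, counted with multiplicity.

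\begin{theorem}\label{thm:omega}
For every $\eps>0$ there is a $c>0$ such that, for all sufficiently large $N$,
\[\log K(N)\ge c\,2^{(1/4-\eps)\Omega(N)}N.\]
In particular, $K(N)\ge\exp(N^{5/4-\eps})$ for every $\eps>0$ and every sufficiently large power of two $N$.
\end{theorem}

Thus the contiguity of the columns in the upper bound of \cite{SU} cannot be replaced by nonsingularity, whatever constant is put in place of $2G/\pi$. An exponential bound for $K(N)$ can hold only along orders with a bounded number of prime factors.

\begin{remark}
If $F_{S,T}$ is nonsingular, then $(T,\Z_N\setminus S)$ is an annihilating pair in the sense of \cite{GJ}, and the best constant in the corresponding uncertainty inequality is at least $\sqrt N/\sigma_{\min}(F_{S,T})\ge\kappa(F_{S,T})$. Our lower bounds therefore apply to these constants as well.
\end{remark}

\begin{remark}
Our results are asymptotic, and the submatrices are not explicit. We do not improve \eqref{eq:known} for prime $N$. There all square submatrices are nonsingular by Chebotar\"ev's theorem (see \cite{Tao}), whereas our constructions are built from singular ones. For powers of two we leave the exponent between $5/4$ and $2$, and we do not claim that the dependence on $Q(N)$ in Theorem \ref{thm:main} is optimal.
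\end{remark}

The idea is as follows. By the pigeonhole principle, as in the study of small sums of roots of unity \cite{Myerson}, some nonzero signed sum $\eta$ of $t$ roots of unity has size $e^{-ct}$. A chain of equations $s_j=\eta s_{j-1}$ of length $m$ then produces the ratio $\eta^m$; similar chains occur in constructions of ill-conditioned zero-one matrices \cite{AV}. Written out directly, this system has $mt$ terms and is only exponentially ill-conditioned. We show that $t^{1-\eps}$ multiplications by the same $\eta$ can be expressed together with only $t^{1+\eps}$ terms. Savings of this kind are known in circuit complexity as mass production \cite{Uhlig}. We obtain ours from fast multiplication of multivariate polynomials, restricted to a single homogeneous degree, a device familiar from degenerations of tensors \cite{Strassen}. We then show that deleting rows and columns of $F$ suffices to simulate any sparse system of this type.

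The paper is organized as follows. In Section \ref{sec:sparse} we relate $K(N)$ to ratios of entries of null vectors and construct the sparse system. In Section \ref{sec:switch} we use singular submatrices to build switches, which let us choose the equations in which each unknown appears. We prove Theorem \ref{thm:main} and its corollaries in Section \ref{sec:main}, and Theorem \ref{thm:omega} in Section \ref{sec:omega}.

\section{Condition numbers and sparse linear systems}\label{sec:sparse}

For $f:\Z_n\to\C$ let $\hat f(y)=\sum_xf(x)\zeta_n^{xy}$. For $J,A\subset\Z_n$ let
\[\cK(J,A)=\{f:\ f=0\text{ outside }A,\ \hat f=0\text{ on }J\},\]
which is the kernel of the submatrix with rows $J$ and columns $A$. We write $\varphi$ for Euler's function, and recall that $\varphi(n)\ge n/(\Omega(n)+1)$. We first record the upper bound.

\begin{lemma}\label{lem:upper}
For every $N$, we have $\log K(N)\le\frac12N\varphi(N)\log N$.
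\end{lemma}

\begin{proof}
Let $F_{S,T}$ be nonsingular of order $n$. Its determinant is a nonzero algebraic integer of $\Q(\zeta_N)$, and by Hadamard's inequality each of its $\varphi(N)$ conjugates has modulus at most $N^{n/2}$. Their product has modulus at least one, so $|\det F_{S,T}|\ge N^{-n(\varphi(N)-1)/2}$. Since $\sigma_{\max}\le\sqrt N$, we get $\kappa\le\sigma_{\max}^n/|\det F_{S,T}|\le N^{n\varphi(N)/2}$.
\end{proof}

For lower bounds, the next lemma spares us from keeping track of ranks and dimensions. It is an instance of the known relation between condition numbers and circuit imbalances \cite{ENV}.

\begin{lemma}\label{lem:ratio}
Let $J,A\subset\Z_N$ and $x,x'\in A$. Suppose that $\{(f(x),f(x')):f\in\cK(J,A)\}$ is the line spanned by $(1,\lambda)$, where $0<|\lambda|<1$. Then $K(N)\ge1/|\lambda|$.
\end{lemma}

\begin{proof}
Choose $f\in\cK(J,A)$ with $f(x)=1$ and with minimal support, and let $T=\operatorname{supp}f\setminus\{x'\}$. Any $g\in\cK(J,T)$ vanishes at $x'$, and hence at $x$. If $g\ne0$, subtracting a multiple of $g$ from $f$ would shrink the support. So $F_{J,T}$ has independent columns, and $F_{S,T}$ is square and nonsingular for some $S\subset J$. We have $F_{S,T}f|_T=-\lambda F_{S,\{x'\}}$ and $\|f|_T\|_2\ge1$, so $\sigma_{\min}\le|\lambda|\sqrt{|S|}$. Each column has norm $\sqrt{|S|}$, so $\sigma_{\max}\ge\sqrt{|S|}$.
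\end{proof}

Fix complex numbers $\rho,\xi$ of modulus one and an integer $D\ge1$, and put
\[\Theta=\Big\{\sum_{x\in Y}\xi^x:\ Y\subset\{1,\ldots,D\}\Big\}.\]
A \emph{network} is a finite homogeneous linear system in which every equation is a sum of \emph{terms} $\pm\rho^\ell u$ or $\pm\theta u$, where $u$ is an unknown, $\ell\in\Z$, and $\theta\in\Theta$. Its \emph{size} is the total number of terms. It \emph{multiplies by} $\lambda$ if the projection of its solution space onto some two unknowns is the line spanned by $(1,\lambda)$. A network is \emph{normal} if
\begin{enumerate}
\item each equation has at most three terms, and each unknown occurs in at most three terms;
\item coefficients other than $\pm\rho^\ell$ occur only in \emph{gates}, which are equations $v-\theta u=0$ with $\theta\in\Theta$, and distinct gates have distinct inputs $u$.
\end{enumerate}
Any network can be made normal while increasing its size by at most an absolute constant factor. To do so, replace each $\theta u$ by a new unknown $v$ with $u'-u=0$ and $v-\theta u'=0$, split long equations using partial sums, and replace each frequently used unknown by a chain of equal copies. The new unknowns are determined by the old ones, so $\lambda$ is unchanged.

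\begin{proposition}\label{prop:mass}
For every $\eps\in(0,1)$ there are $c,H_0>0$ with the following property. Let $H\ge H_0$ be an integer, and suppose that the numbers $\rho^\ell\xi^x$, for $0\le\ell<H$ and $1\le x\le D$, are linearly independent over $\Q$. Then there is a normal network of size at most $H$ that multiplies by some $\lambda$ with
\[0<|\lambda|\le\exp\big(-cDH^{2-\eps}\big).\]
\end{proposition}

\begin{proof}
Fix an integer $q$ with $q^2\ge(2q)^{2-\eps/2}$. Let $d$ be a large integer with $t:=q^d\le H$, to be chosen below. Put $\omega=(\rho,\rho^q,\ldots,\rho^{q^{d-1}})\in\C^d$. As $a$ ranges over $\{0,\ldots,q-1\}^d$, the monomial $\omega^a$ ranges over $1,\rho,\ldots,\rho^{t-1}$.

\emph{A small number.} Let $n=tD$. The $2^n$ subset sums of the numbers $\omega^a\xi^x$ are distinct and lie in a square of side $2n$. Divide this square into $\lfloor2^{(n-1)/2}\rfloor^2$ equal squares. One of them contains two of the sums. Taking the difference gives a polynomial
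\[C(z)=\sum_{a\in\{0,\ldots,q-1\}^d}\Big(\sum_{x=1}^De_{a,x}\xi^x\Big)z^a,\qquad e_{a,x}\in\{-1,0,1\},\]
for which $\eta:=C(\omega)$ satisfies $0<|\eta|\le e^{-tD/4}$, provided $d$ is large.

\emph{The system.} The coordinate sum takes at most $dq$ values on $\{0,\ldots,q-1\}^d$. Hence there are $m\ge t/(dq)$ distinct multi-indices $a_1,\ldots,a_m$ in this set with the same sum. Introduce unknowns $s_0,\ldots,s_m$, and consider
\[p(z)=\sum_{i=1}^ms_{i-1}(z-\omega)^{a_i}.\]
This polynomial is homogeneous in $z-\omega$. Therefore the coefficient of $(z-\omega)^{a_i}$ in the Taylor expansion of $C(z)p(z)$ at $\omega$ is exactly $\eta s_{i-1}$.

Let $\Gamma=\{0,\ldots,2q-2\}^d$ and
\[V=\big((j-\omega)^a\big)_{j,a\in\Gamma}.\]
This matrix sends the Taylor coefficients at $\omega$ of a polynomial of degree at most $2q-2$ in each variable to its values on $\Gamma$. It is a Kronecker product of $d$ nonsingular Vandermonde matrices of order $2q-1$. Let $\mathbf p\in\C^\Gamma$ be the vector of Taylor coefficients of $p$, whose entries are zeros and unknowns $s_i$. Introduce a vector of unknowns $\mathbf r\in\C^\Gamma$, and impose
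\begin{equation}\label{eq:system}
V\mathbf r=\operatorname{diag}\big(C(j)\big)_{j\in\Gamma}\,V\mathbf p,\qquad \mathbf r_{a_i}=s_i\quad(1\le i\le m).
\end{equation}
The first equation says precisely that $\mathbf r$ lists the Taylor coefficients of $Cp$. So \eqref{eq:system} has a solution with given $s_0,\ldots,s_m$ if and only if $s_i=\eta s_{i-1}$ for all $i$. Its projection onto $(s_0,s_m)$ is the line spanned by $(1,\eta^m)$.

\emph{The size.} Apply $V$ one Kronecker factor at a time, with new unknowns for the intermediate vectors. This takes $d|\Gamma|$ equations. Each has $O_q(1)$ terms, because each entry $(j-\omega_l)^a$ of a factor is a sum of $O_q(1)$ numbers $\pm\rho^\ell$. Next, for $j\in\Gamma$ we have $C(j)=\sum_{x=1}^Db_x\xi^x$, with integers $|b_x|\le q^d(2q)^{qd}$. Writing the $b_x$ in binary gives
\[C(j)=\sum_{i=0}^{O_q(d)}2^i(\theta_i^+-\theta_i^-),\qquad\theta_i^\pm\in\Theta.\]
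By repeated doubling, multiplication by $C(j)$ takes $O_q(d)$ terms. Hence \eqref{eq:system} can be written as a normal network of size at most $c_qd(2q)^d$, for some $c_q\ge1$.

Choose $d$ maximal with $c_qd(2q)^d\le H$. Then $t\le H$, and $\lambda=\eta^m$ satisfies
\[\log\frac1{|\lambda|}\ge\frac{mtD}4\ge\frac{Dq^{2d}}{4dq}\ge\frac{D(2q)^{d(2-\eps/2)}}{4dq}\ge cDH^{2-\eps}.\qedhere\]
\end{proof}

\section{Switches and the Cooley--Tukey factorization}\label{sec:switch}

Every unknown occurs in every equation of a Fourier submatrix. To simulate a sparse system, we group the columns into small clusters. The row constraints force each cluster to act as a single unknown, and the shape of the cluster determines which of the remaining rows see it. The basic tool is the Cooley--Tukey factorization \cite{CT}.

\begin{lemma}\label{lem:CT}
Let $n=hP$, and let $X\subset\Z$ be a complete set of representatives modulo $P$. For $f:\Z_n\to\C$ and $x\in X$, define $f_x:\Z_h\to\C$ by $f_x(a)=f(x+Pa)$. Then, for every integer $y$,
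\begin{equation}\label{eq:CT}
\hat f(y)=\sum_{x\in X}\zeta_n^{xy}\hat f_x(y).
\end{equation}
For fixed $c$, the function $y\mapsto\hat f(c+hy)$ is the Fourier transform on $\Z_P$ of $x\mapsto\zeta_n^{xc}\hat f_x(c)$. Consequently, given subsets $J_0$ and $A_x$ of $\Z_h$, and setting
\[J=\{y\in\Z_n:y\bmod h\in J_0\},\qquad A=\bigcup_{x\in X}(x+PA_x),\]
we have $f\in\cK(J,A)$ if and only if $f_x\in\cK(J_0,A_x)$ for every $x\in X$.
\end{lemma}

\begin{proof}
The first two claims follow from $\zeta_n^{Pay}=\zeta_h^{ay}$ and $\zeta_n^{xhy}=\zeta_P^{xy}$. The Fourier transform on $\Z_P$ is invertible, so $\hat f$ vanishes on the class of $c$ modulo $h$ if and only if $\hat f_x(c)=0$ for all $x$. This gives the last claim.
\end{proof}

We also use the nonsingularity of Vandermonde matrices in the following form: for a function on $\Z_n$ supported in a given set of $m$ points, any $m$ consecutive Fourier coefficients can be prescribed, and they determine the function.

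\begin{lemma}\label{lem:stair}
Let $h=r_1r_2r_3$ with $r_1,r_2,r_3\ge k$. There are $J\subset\Z_h$ and an arithmetic progression of integers $w_0,\ldots,w_{k-1}$ with the following property. For every $U\subset\{0,\ldots,k-1\}$ there is an $A\subset\Z_h$ with
\[\big\{(\hat f(w_i))_{i<k}:f\in\cK(J,A)\big\}=\{v\in\C^k:v_i=0\text{ for }i\notin U\}.\]
\end{lemma}

\begin{proof}
We first work in $\Z_n$, where $n=r_2r_3$. For $0\le i<k$ let
\[J_i=\{y:\ y\bmod r_2\in\{0,\ldots,i-1\}\}\cup\{i+r_2l:\ 0\le l<k-1-i\},\]
and let $w_i'=i+r_2(k-1-i)$. Define the staircase
\[A'=\bigcup_{j\in U}\{x+r_3a:\ 0\le x<k-j,\ 0\le a\le j\}.\]
We claim that some $g\in\cK(J_i,A')$ has $\hat g(w_i')\ne0$ if and only if $i\in U$. Write $g_x(a)=g(x+r_3a)$ for $0\le x<r_3$ and $a\in\Z_{r_2}$, and put $\phi(x)=\zeta_n^{xi}\hat g_x(i)$. By Lemma \ref{lem:CT}, $\hat g$ vanishes on $J_i$ exactly when
\[\hat g_x(0)=\cdots=\hat g_x(i-1)=0\ \text{ for all }x,\qquad\hat\phi(l)=0\ \text{ for }0\le l<k-1-i,\]
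and we have $\hat g(w_i')=\hat\phi(k-1-i)$.

Suppose $i\notin U$. A nonzero $g_x$ needs at least $i+1$ points of support, which forces $x<k-j$ for some $j\in U$ with $j\ge i+1$. So $\phi$ has at most $k-1-i$ points of support. Hence $\phi=0$ and $\hat g(w_i')=0$. Now suppose $i\in U$, and use only the rectangle with $j=i$. For each $x<k-i$ we can prescribe $\hat g_x(0),\ldots,\hat g_x(i)$. So $\phi$ is arbitrary on $k-i$ points, and we can prescribe $\hat\phi(0),\ldots,\hat\phi(k-1-i)$. This proves the claim.

Let $A$ be the preimage of $A'$ in $\Z_h$. Apply Lemma \ref{lem:CT} to the factorization $h=r_1n$, with $n$ in the role of $P$. The functions $f$ supported in $A$ correspond bijectively to tuples $(g^{(c)})_{0\le c<r_1}$ of functions on $\Z_n$ supported in $A'$, through $\hat f(c+r_1y)=\widehat{g^{(c)}}(y)$. The lemma therefore holds with $J=\bigcup_{i<k}(i+r_1J_i)$ and $w_i=i+r_1w_i'$, which is an affine function of $i$.
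\end{proof}

A \emph{$k$-switch} in $\Z_h$ consists of a set $J\subset\Z_h$, a list of $k$ integers $w_i$ called \emph{ports}, and $k$ nonzero constants $\gamma_i$, with the following property. For every labelling of the ports as \emph{off}, \emph{on}, or \emph{free}, there is an $A\subset\Z_h$ such that the image of $\cK(J,A)$ under $f\mapsto\big(f(0),(\gamma_i\hat f(w_i))_i\big)$ is
\[\{(s,v)\in\C\times\C^k:\ v_i=0\text{ if $w_i$ is off},\ v_i=s\text{ if $w_i$ is on}\}.\]
Only $A$ depends on the labelling. The ports are necessarily distinct modulo $h$ and outside $J$, and $A$ necessarily contains $0$.

\begin{lemma}\label{lem:switch}
Let $h=r_1r_2r_3r_4r_5$ with $r_1,r_2,r_3\ge k$ and $r_4,r_5\ge2$. Then $\Z_h$ has a $k$-switch whose ports form an arithmetic progression.
\end{lemma}

\begin{proof}
Let $h'=r_1r_2r_3$ and $P=r_4r_5$, and let $J_0\subset\Z_{h'}$ and $w_i$ be given by Lemma \ref{lem:stair}. Use Lemma \ref{lem:CT} with $X=\{0,\ldots,P-1\}$, and put $g_i(x)=\zeta_h^{xw_i}\hat f_x(w_i)$. Let $J$ consist of the preimage of $J_0$ together with the $k$ frequencies $w_i$. The ports are $w_i+h'r_5$.

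Take $A_0=\{0,\ldots,|J_0|\}$. Then $\cK(J_0,A_0)$ is spanned by the coefficient vector of $\prod_{j\in J_0}(z-\zeta_{h'}^j)$. This polynomial vanishes neither at $0$ nor at $\zeta_{h'}^{w_i}$. So $f(0)$ is arbitrary and $g_i(0)=\beta_if(0)$, for fixed $\beta_i\ne0$. By Lemma \ref{lem:stair}, choose $A_1$ so that $g_i(1)$ is zero for the off ports and arbitrary for the others. Choose $A_{r_4}$ so that $g_i(r_4)$ is zero for the on ports and arbitrary for the others. Let all other $A_x$ be empty.

The remaining constraints $\hat f(w_i)=0$ read $g_i(0)+g_i(1)+g_i(r_4)=0$. Given these,
\[\hat f(w_i+h'r_5)=g_i(0)+\zeta_{r_4}g_i(1)+g_i(r_4)=(\zeta_{r_4}-1)g_i(1).\]
The constraints can be met for every value of $f(0)$. The displayed quantity is $0$ for an off port, $(1-\zeta_{r_4})\beta_if(0)$ for an on port, and arbitrary for a free port. Take $\gamma_i=1/((1-\zeta_{r_4})\beta_i)$.
\end{proof}

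Switches are used as follows. Let $n=hP$, fix a $k$-switch in $\Z_h$ and a set of representatives $X$, and choose a labelling separately at each $x\in X$. Let $J,A\subset\Z_n$ be the sets given by Lemma \ref{lem:CT}, and put
\[s(x)=f(x),\qquad t_i(x)=\gamma_i\hat f_x(w_i)\qquad(x\in X).\]
We call $t_i$ the $i$th \emph{channel}. As $f$ ranges over $\cK(J,A)$, the functions $s$ and $t_i$ are arbitrary, except that $t_i(x)=0$ where channel $i$ is off and $t_i(x)=s(x)$ where it is on. By \eqref{eq:CT}, adding frequencies to $J$ lets us impose any collection of the equations
\begin{equation}\label{eq:channel}
\gamma_i\hat f(y)=\sum_{x\in X}\zeta_n^{xy}t_i(x)=0,\qquad y\equiv w_i\pmod h.
\end{equation}

\section{Proofs of Theorem \ref{thm:main} and Corollaries \ref{cor:sharp} and \ref{cor:density}}\label{sec:main}

Fix $\eps\in(0,1)$ and write $Q=Q(N)$. We prove that $\log K(N)\ge N^{2-6\eps}/Q$, which suffices after renaming $\eps$. Throughout, $N$ is large in terms of $\eps$.

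\subsection{Factoring the order}

Let $R=\lceil240/\eps\rceil$ and $\delta=\eps/(7R)$. Set aside seven disjoint groups, each consisting of $R$ components that are at most $N^\delta$. Call their products $r_1,\ldots,r_5,N_0,N_0'$, and let $h=r_1\cdots r_5$. Each of the seven numbers is at least $R$, and $hN_0N_0'\le N^\eps$.

Let $Z=\max(Q,N^\eps)$. Starting from the remaining components, repeatedly multiply together any two numbers whose product is at most $Z$. This ends with pairwise coprime numbers, each at most $Z$, of which all but at most one exceed $N^{\eps/2}$. Call the largest $N_*$ and the others $N_1,\ldots,N_d$, so that $d\le2/\eps$. Put
\[P=N_0N_0'N_*,\qquad M=N_1\cdots N_d.\]
Then $N=hPM$ with pairwise coprime factors, and
\begin{equation}\label{eq:PM}
PM^2=\frac{N^2}{h^2P}\ge\frac{N^{2-3\eps}}Q.
\end{equation}
If $M\le N^\eps$, then $PM^2\le N^{1+\eps}$, and the desired bound follows from \eqref{eq:PM} and \eqref{eq:known}. So assume $M>N^\eps$. Then $d\ge1$ and $N_*\ge M^{1/d}\ge N^{\eps^2/2}$.

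Apply Proposition \ref{prop:mass} with
\[\rho=\zeta_M,\qquad\xi=\zeta_P,\qquad H=\Big\lfloor\frac{\varphi(M)}2\Big\rfloor,\qquad D=\Big\lfloor\frac{\varphi(P)}{2N_0}\Big\rfloor.\]
Both $H$ and $D$ are large, and the independence hypothesis holds because $M$ and $P$ are coprime. We obtain a normal network of size at most $M/2$ that multiplies by $\lambda\ne0$, where
\begin{equation}\label{eq:gain}
\log\frac1{|\lambda|}\ge cDH^{2-\eps}\ge N^{-\eps}\,\frac P{N_0}\,M^{2-\eps}\ge\frac{N^{2-6\eps}}Q.
\end{equation}
It remains to embed this network in $F$.

\subsection{The channels}

Since $3d+4\le R$, Lemma \ref{lem:switch} provides a $(3d+4)$-switch in $\Z_h$. As representatives modulo $PM$ take $X=\{hx:0\le x<PM\}$, and identify $hx$ with the point $(a,b)=(x\bmod P,\,x\bmod M)$ of $\Z_P\times\Z_M$. We have $\zeta_N^{hxy}=\zeta_{PM}^{xy}$, and the condition $y\equiv w_i\pmod h$ does not restrict $y$ modulo $PM$. So \eqref{eq:channel} allows us to make any chosen set of Fourier coefficients of each channel vanish on $\Z_P\times\Z_M$.

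A \emph{fiber} is a set $\Z_P\times\{b\}$. A \emph{layer} is a residue class in $\Z_P$ modulo $P_1:=N_0'N_*$; it has $N_0$ elements. We give $b\in\Z_M$ the coordinates $b\bmod N_i$. A \emph{line in direction $i$} is a coset of the subgroup of order $N_i$ in $\Z_M$, that is, a maximal set on which only the $i$th coordinate varies. We impose the following constraints, one type on each channel $t$.
\begin{enumerate}
\item The \emph{copy channel} is constant on each fiber.
\item The \emph{sum channel} satisfies $\sum_at(a,b)=0$ for each $b$.
\item The \emph{gate channel} satisfies $\sum_a\xi^at(a,b)=0$ for each $b$.
\item For $1\le j\le3d+1$, the \emph{$j$th step channel} satisfies
\[\sum_{(a,b)\in L\times\Lambda}\rho^{e_jb}\,t(a,b)=0\]
for each layer $L$ and each line $\Lambda$ in the direction of step $j$. Here steps $1,\ldots,3d$ have directions $1,\ldots,d$, repeated three times, and step $3d+1$ has direction $d$. We set $e_j=1$ for $d<j\le2d$ and $e_j=0$ otherwise.
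\end{enumerate}
The first condition says that the Fourier coefficients vanish at all characters that are nontrivial on $\Z_P$. Each of the others says that the product of $t$ with a character sums to zero over every coset of a subgroup, which means that the Fourier coefficients of $t$ vanish on a coset of the annihilator of that subgroup. So all of these constraints are allowed. At every point, the copy channel will be free and the other channels off, unless we switch them on below.

\subsection{Routing the terms}

Assign to the unknowns $u$ and the equations $E$ of the network elements $b_u$ and $b_E$ of $\Z_M$. We take these to be distinct, except that a gate $E$ with input $u$ has $b_E=b_u$. This is possible because the size of the network is at most $M/2$.

Every term other than the term $-\theta u$ of a gate has the form $\pm\rho^\ell u$. To such a term of an equation $E$ we assign a \emph{route} $z_0,\ldots,z_{3d}$ in $\Z_M$, following the randomized scheme of Valiant and Brebner \cite{VB}. Choose $z\in\Z_M$ uniformly, independently for each term. Move from $z_0=b_u$ to $z_d=z$, then to $z_{2d}=z-\ell$, and then to $z_{3d}=b_E$, each time setting coordinates $1,\ldots,d$ to their new values in order. Step $j$ \emph{uses} the line through $z_{j-1}$ and $z_j$ in the direction of step $j$, even if the two points coincide.

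\begin{lemma}\label{lem:route}
The routes can be chosen, and each assigned a layer other than the classes of $0,\ldots,D$, so that no two routes in the same layer use the same line at the same step.
\end{lemma}

\begin{proof}
There are at most $M$ routes, and each point of $\Z_M$ is the start of at most three and the end of at most three. Fix a line $\Lambda$ in direction $i$. A route uses $\Lambda$ at step $i$ exactly when its start agrees with $\Lambda$ in the coordinates after $i$ and its point $z$ agrees with $\Lambda$ in the coordinates before $i$. At most $3N_1\cdots N_i$ routes satisfy the first condition, and each satisfies the second with probability $1/(N_1\cdots N_{i-1})$. So the expected number of routes using $\Lambda$ at step $i$ is at most $3N_i$. The same holds at step $2d+i$, by the symmetric argument for the ends. At step $d+i$ the line used is uniformly distributed over $M/N_i$ lines, so the expectation is at most $N_i$.

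A sum of independent indicator variables with mean at most $\mu$ is at least $6\mu$ with probability at most $2^{-6\mu}$ \cite[Theorem 4.4]{MU}. There are at most $3dM\le3dN_*^d<2^{18N_*}$ pairs consisting of a step and a line. Hence there is a choice in which every such pair is used by fewer than $18N_*$ routes. Each route then conflicts with at most $54dN_*$ others. Since $D\le P_1/2$ and $N_0'\ge120d$, at least $P_1/2-1\ge54dN_*+1$ layers are available, and we may assign them greedily.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each unknown $u$, switch on the copy channel at $(1,b_u)$, and give the name $u$ to the value $s(1,b_u)$. Then $s=u$ at every point of this fiber where the copy channel is on.

For each gate $v-\theta u=0$, with $\theta=\sum_{a\in Y}\xi^a$, switch on the copy and gate channels at $(a,b_u)$ for $a\in Y$. Switch on the gate and sum channels at $(0,b_u)$. The gate channel forces $s(0,b_u)=-\theta u$, and this value enters the sum channel on the fiber over $b_E=b_u$. All points used so far lie in the layers of $0,\ldots,D$.

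Now consider a term $\pm\rho^\ell u$ of an equation $E$, whose route lies in the layer of $a$. Choose $m\in\{3d,3d+1\}$ so that $(-1)^m$ is the sign of the term, and put $z_{3d+1}=z_{3d}$. Let
\[x_j=(a+jP_1,\,z_j),\qquad0\le j\le m.\]
These points are distinct because $N_0\ge3d+2$. Switch on the copy channel at $x_0$, the $j$th step channel at $x_{j-1}$ and $x_j$ for $1\le j\le m$, and the sum channel at $x_m$.

By Lemma \ref{lem:route}, no other term shares a step constraint with this one. (Step $3d+1$ uses the same line as step $3d$.) Nor does another term share a point with it. Indeed, a shared point would lie in the same layer and have the same index $j$ in both routes, so the two routes would use the same line at some step. Therefore $s(x_0)=u$ and $s(x_j)=-\rho^{e_j(z_{j-1}-z_j)}s(x_{j-1})$, which gives
\[s(x_m)=(-1)^m\rho^{z_d-z_{2d}}u=\pm\rho^\ell u.\]

It follows that the constraint of the sum channel on the fiber over $b_E$ is exactly the equation $E$. Conversely, a solution of the network determines values of $s$ at all the points used, and these values satisfy every constraint. The copy channel is completed to a constant on each fiber using its free values, and the constraints not mentioned above involve only zeros.

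We have thus found $J,A\subset\Z_N$ such that the projection of $\cK(J,A)$ onto the coordinates $(1,b_u)$ is the solution space of the network. Lemma \ref{lem:ratio} and \eqref{eq:gain} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Fix $\eps>0$, and let $\delta$ be as in Theorem \ref{thm:main}. Eventually $Q(N)\le N^{\min(\delta,\eps)}$. Then $N$ has at least $1/\delta$ components, all at most $N^\delta$, and so $\log K(N)\ge N^{2-2\eps}$. The upper bound is Lemma \ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
For finitely many primes $p$, the events that $p$ is a component of $N$ are independent with respect to density, and have densities $1/p-1/p^2$. The sum of these densities over all primes diverges. So the density of integers with fewer than $1/\delta$ components below $y$ tends to zero as $y\to\infty$, and the hypothesis of Theorem \ref{thm:main} holds on a set of density one.

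By Dickman's theorem \cite[Chapter III.5]{Ten}, the integers $N$ with no prime factor above $N^{1/u}$ have density $\varrho(u)$. Those with a component $p^a>N^{1/u}$, $a\ge2$, have density zero, because $\sum_p\sum_{a\ge2}p^{-a}$ converges. So the integers with $Q(N)\le N^{1/u}$ have density $\varrho(u)$, which proves the second claim. For the last, take $1/u=0.607$ and $\eps=0.003$, and note that $\varrho(u)=1+\log0.607>1/2$.
\end{proof}

\section{Conditioning for orders with many prime factors}\label{sec:omega}

Here we prove Theorem \ref{thm:omega}. The group $\Z_N$ may now have no transversal subgroups along which to route. Instead, we use a large switch to connect each unknown directly to the equations in which it appears. The first lemma combines such switches with a gate. The second removes the unwanted roots of unity that arise from \eqref{eq:CT}.

Fix $\eps\in(0,1/4)$ and write $\Omega=\Omega(N)$. If $\Omega$ is bounded in terms of $\eps$, the theorem follows from \eqref{eq:known}, so assume that $\Omega$ is large. List the prime factors of $N$ in nondecreasing order, and let $\tau=\lfloor(\Omega-10)/4\rfloor$. Let $h$ be the product of the first eight, $M$ the product of the next $\tau$, and $P$ the product of the remaining ones, of which there are at least $3\tau+2$. Then
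\begin{equation}\label{eq:sizes}
N=hPM,\qquad M\ge2^\tau,\qquad h\le M^{8/\tau},\qquad P\ge4M^3.
\end{equation}
By Lemma \ref{lem:switch}, $\Z_h$ has a $4$-switch, whose ports $c_1,\ldots,c_4$ we reduce to lie in $[0,h)$. By the same lemma, $\Z_P$ has an $M$-switch, with frequency set $J_P$ and with ports $w_0,\ldots,w_{M-1}$ in arithmetic progression. Put
\[n=hP,\qquad\xi=\zeta_n^{c_2-c_1},\qquad y_j=c_3+hw_j,\qquad y_j'=c_4+hw_j.\]
We call the $2M$ integers $y_j,y_j'$ \emph{buses}. They are distinct modulo $n$. The differences
\[\Delta_1=y_j'-y_j=c_4-c_3,\qquad\Delta_2=y_{j+1}-y_j\]
do not depend on $j$. Put $\rho=\zeta_N^{\Delta_1}$.

\begin{lemma}\label{lem:row}
There are $J\subset\Z_n$ and nonzero constants $\alpha_j,\alpha_j'$ with the following property. Let $U,U'\subset\{0,\ldots,M-1\}$, and let $\theta=\sum_{x\in Y}\xi^x$ with $Y\subset\{0,\ldots,P-3\}$. Then there is an $A\subset\Z_n$ such that the image of $\cK(J,A)$ under
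\[f\mapsto\big(f(0),\ (\alpha_j\hat f(y_j))_j,\ (\alpha_j'\hat f(y_j'))_j\big)\]
is the line spanned by $(1,\mathbf 1_U,\theta\mathbf 1_{U'})$.
\end{lemma}

\begin{proof}
Use the four channels of the switch in $\Z_h$, with $X=\{0,\ldots,P-1\}$, and put $g_i(x)=\zeta_n^{xc_i}t_i(x)$. Then $\hat g_i(y)$ is a fixed nonzero multiple of $\hat f(c_i+hy)$. By \eqref{eq:channel}, we can choose $J$ to impose that $g_1$ is constant, that $g_2$ sums to zero, and that $\hat g_3$ and $\hat g_4$ vanish on $J_P$.

Let $A_U\subset\Z_P$ be the support given by the $M$-switch when the ports in $U$ are on and the others are off, and define $A_{U'}$ in the same way. Label the channels as follows.
\begin{enumerate}
\item Channel $1$ is on at $0$ and on $Y+2$, and is free elsewhere.
\item Channel $2$ is on at $1$ and on $Y+2$, and is off elsewhere.
\item Channel $3$ is on at $0$, free on the rest of $A_U$, and off elsewhere.
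\item Channel $4$ is on at $1$, free on the rest of $A_{U'}+1$, and off elsewhere.
\end{enumerate}
The first channel gives $g_1\equiv f(0)$, so $g_2(x)=\xi^xf(0)$ for $x\in Y+2$. The second then gives $g_2(1)=-\xi^2\theta f(0)$. Hence
\[g_3(0)=f(0),\qquad g_4(1)=-\zeta_n^{c_4-c_2}\xi^2\,\theta f(0).\]
Subject to these two equations, $g_3$ is an arbitrary element of $\cK(J_P,A_U)$, and $g_4(\cdot+1)$ is an arbitrary element of $\cK(J_P,A_{U'})$. By the definition of a switch, the constraints can be met for every value of $f(0)$. Moreover, $\hat g_3(w_j)$ equals $\mathbf 1_U(j)f(0)$ and $\hat g_4(w_j)$ equals $\mathbf 1_{U'}(j)\theta f(0)$, up to nonzero factors that depend only on $j$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $D\le P-3$ and $1\le H\le M/200$. If a network with parameters $\rho,\xi,D$ and size at most $H$ multiplies by $\lambda$, where $0<|\lambda|<1$, then $K(N)\ge1/|\lambda|$.
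\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:CT} to $N=nM$, with $M$ in the role of $P$. We are free to choose integers $b$, distinct modulo $M$, which we call \emph{nodes}, and to give each node a support from Lemma \ref{lem:row}. Unused residue classes receive the empty support. Each node thus has a value $s_b=f(b)$ and a weight $v_b(y)$ on each bus $y$. Impose that $\hat f$ vanishes on the preimage of $J$ and at every bus. By \eqref{eq:CT}, the resulting constraints on the values are exactly
\begin{equation}\label{eq:bus}
\sum_b\zeta_N^{by}\,v_b(y)\,s_b=0\qquad\text{for each bus }y.
\end{equation}
The weights of a node may be any zero-one vector. They may also be $1$ on $y_j$, any $\theta\in\Theta$ on $y_j'$, and $0$ elsewhere.

Give each equation $E$ its own index $j$, with bus $y_j$. Give each term seven indices of its own, consisting of three pairs $(j,j+1)$ and one spare. This uses at most $8H\le M$ indices. Give each unknown $u$ a node $b_u$, and identify $u$ with $\zeta_N^{b_uy_0}s_{b_u}$.

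Consider a term $\pm\rho^\ell\theta u$ of $E$, where $\theta\in\Theta\cup\{1\}$. Let $\beta_1,\ldots,\beta_9$ list the buses $y_j,y_{j+1},y_{j+1}'$ for each of its three pairs in turn. Choose $m\in\{9,10\}$ so that $(-1)^m$ is the sign of the term. If $m=10$, let $\beta_{10}$ be the bus $y_j$ of the spare index. Let $\beta_{m+1}$ be the bus of $E$. Give $b_u$ weight $1$ on $\beta_1$. For $1\le i\le m$, introduce a new node $b_i$ with weight $1$ on $\beta_i$ and on $\beta_{i+1}$, except that $b_2$ has weight $\theta$ on $\beta_3$. All weights not specified are zero.

The equations \eqref{eq:bus} for $\beta_1,\ldots,\beta_m$ determine $s_{b_1},\ldots,s_{b_m}$ from $u$ and impose nothing else. The contribution of $b_m$ to the bus of $E$ is then
\[(-1)^m\theta\,\zeta_N^{\,b_u(\beta_1-y_0)+\sum_{i=1}^mb_i(\beta_{i+1}-\beta_i)}\,u.\]
This equals the given term provided that
\begin{equation}\label{eq:phase}
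\sum_{i=1}^mb_i(\beta_{i+1}-\beta_i)\equiv\ell\Delta_1-b_u(\beta_1-y_0)\pmod N.
\end{equation}

We choose the new nodes one term at a time. The right side of \eqref{eq:phase} and all the differences $\beta_{i+1}-\beta_i$ lie in the subgroup of $\Z_N$ generated by $\Delta_1$ and $\Delta_2$. Each of $\Delta_1$ and $\Delta_2$ occurs at least three times among these differences. So if any two of the $b_i$ are fixed arbitrarily, the congruence is solvable, and the number of solutions does not depend on the fixed values. In a uniformly random solution in $\Z_N^m$, the $b_i$ are therefore uniform and pairwise independent. At most $11H$ nodes have been chosen before. The probability that some $b_i$ is congruent modulo $M$ to an earlier node or to another $b_{i'}$ is thus at most $(110H+45)/M<1$, and an admissible solution exists.

With these choices, \eqref{eq:bus} for the bus of $E$ is the equation $E$. So the values $f(b_u)$ range, up to fixed factors of modulus one, over the solutions of the network, and Lemma \ref{lem:ratio} applies.
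\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:omega}]
Take
\[H=\Big\lfloor\frac M{200h}\Big\rfloor,\qquad D=\Big\lfloor\frac{\varphi(N)}{2Mh}\Big\rfloor.\]
By \eqref{eq:sizes} and $\varphi(N)\ge N/(\Omega+1)$, both are large when $\Omega$ is large, and $D\le P/2\le P-3$. We have
\[\rho^\ell\xi^x=\zeta_N^{\,\ell\Delta_1+xM(c_2-c_1)},\qquad0<|\Delta_1|<h,\quad0<|c_2-c_1|<h.\]
For $0\le\ell<H$ and $1\le x\le D$, these exponents are distinct, since $hH<M$. They lie in an interval of length less than $M+Mh(D-1)<\varphi(N)$. Any $\varphi(N)$ consecutive powers of $\zeta_N$ are linearly independent over $\Q$, so Proposition \ref{prop:mass} applies. With Lemma \ref{lem:embed} and \eqref{eq:sizes}, it gives
\[\log K(N)\ge cDH^{2-\eps}\ge c'\,\frac{\varphi(N)M^{1-\eps}}{h^3}\ge c'\,\frac{N\,2^{(1-\eps)\tau-24}}{\Omega+1}\ge c''\,2^{(1/4-\eps)\Omega}N,\]
where the constants depend only on $\eps$ and we used $\tau\ge(\Omega-13)/4$. For a power of two we have $2^\Omega=N$, and applying this bound with $\eps/2$ gives the last assertion.
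\end{proof}

\end{document}
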